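\documentclass[aps,prl,onecolumn,showpacs]{revtex4}
\usepackage{amsmath,amssymb,times}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Gaussian Process Regression on Arbitrary Data:\\
Convergence of the Variational Replica Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variational replica theory of Malzahn and Opper is the beginning of a formal
perturbation series. For Gaussian process regression with a bounded kernel, positive
noise variance and a Poisson number of examples, we prove that this series yields the
exact learning curve for every data distribution with square integrable outputs.
The error after $k$ orders, relative to the variational value, is at most
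$C\exp(-ck^{1/3})$, uniformly in the distribution, the dimension and the sample size.
The series can be summed as it stands if the variational posterior variance stays below
a fixed fraction of the noise variance, and after a conformal change of variable
otherwise. For the Bayes error the exponent improves to $1/2$, which is optimal for the
plain series. For hard margin support vector machines, in contrast, we construct
problems whose series agree asymptotically to all orders although their margins differ.
\end{abstract}
\pacs{84.35.+i, 02.50.-r, 05.20.-y}
\maketitle

Statistical physics has produced accurate formulas for the learning curves of kernel
methods \cite{SoHa,BCP}, and a number of them are now theorems. The proofs require
features that are Gaussian \cite{Lou}, or that concentrate much as Gaussian ones do
\cite{ChMo,MiSa,Yaa}. Some condition of this kind is needed even for the
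Marchenko--Pastur law \cite{Yas}. Real data need not satisfy it. They contain near
duplicates, small clusters and rare categories, so that a prediction may hinge on a few
examples and the posterior variance is not self-averaging. Exact solutions in this
regime have relied on special geometries, such as locally treelike graphs \cite{UrSo}.

Malzahn and Opper \cite{MO} proposed a theory intended for any data distribution. They
replace the replica Hamiltonian $H$ by a Gaussian one, $H_0$, whose coefficients vary
with the input; see also \cite{MO01,Tak}. The result cannot be exact in general. For
the identity kernel on $N$ equally likely inputs, with unit noise and $\alpha N$
examples, it gives the root of $G^2+\alpha G=1$ for the posterior variance, whereas the
true average is $(1-e^{-\alpha})/\alpha$. Malzahn and Opper left open how to assess and
improve their approximation, and suggested expanding in $H-H_0$. Low orders of related
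expansions have been computed \cite{CMR}. To our knowledge, there has been no bound on
the remainder that holds for all data.

In this Letter we carry out that program for Gaussian process (GP) regression. We prove
that a prescribed accuracy is reached at an order which does not depend on the data
distribution, on the spectrum of the kernel or on the number of examples. The result
covers the free energy, the bias, the mean square generalization error and the posterior
covariance, including the higher moments of the last two. We then show that the
corresponding statement fails for the support vector machine (SVM).

Several ingredients have a history elsewhere. The variational equation for the
covariance is a coherent potential approximation \cite{Sov}. We represent the disorder
by operators, as in the augmented space method \cite{Moo}, and use exponential weights
in the manner of Combes and Thomas \cite{CT}. Conformal resummation is a standard device
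\cite{LZ}. Expansions about an optimized Gaussian are known to converge for the
anharmonic oscillator \cite{DJ}. The closest results we know for quenched disorder
concern the regularity of homogenized coefficients in the density of inclusions
\cite{DG}. They use uniform ellipticity, which is absent here, since a direction
carrying a large share of the data may by chance receive no example.

Let the examples $z=(x,y)$ have a distribution $P$, and let $f$ have a centered GP prior
with kernel $K$. We write $K(x,x')=\phi(x)\cdot\phi(x')$ and $f(x)=w\cdot\phi(x)$, with
measurable features $\phi$ in a real separable Hilbert space $\cH$. We measure $f$ and
$y$ in units of the noise level assumed by the model, so that the training energy is
$\frac12\sum_i(f(x_i)-y_i)^2$. Our only assumptions are
\begin{equation}\label{ass}
K(x,x)\le\kappa ,\qquad \int y^2\,dP<\infty .
\end{equation}
In particular, the model need not describe the outputs correctly. As in \cite{MO} we use
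the grand canonical ensemble, in which the training set $D$ is a Poisson process of
intensity $\nu=mP$. Let $Z$ be the partition function, $\<f(x)\>$ the posterior mean,
$\Gamma(x,x')$ the posterior covariance and $\eps(D)=\int(\<f(x)\>-y)^2dP$ the
generalization error. Averages over the disorder are denoted by $\E$.

The Hamiltonian of $n$ replicas and its optimal replica symmetric approximation are, up
to a constant,
\[
H=-\int e^{-\frac12\sum_a(f_a-y)^2}d\nu ,\qquad
H_0=\frac12\int\Big[u\sum_a(f_a-y)^2-q\Big(\sum_af_a\Big)^2\Big]d\nu .
\]
With $G(x,x')=\phi(x)\cdot G\phi(x')$ and $e(z)=y-R(x)$, the variational equations of
\cite{MO} read
\begin{equation}\label{var}
\begin{gathered}
G=\Big(1+\int u\,\phi\phi^T d\nu\Big)^{-1},\qquad u(x)=\frac1{1+G(x,x)},\qquad
q(z)=u(x)^2\big(e(z)^2+V(x)\big),\\
R(x)=\int G(x,x')u(x')y'\,d\nu(z'),\qquad V(x)=\int G(x,x')^2q(z')\,d\nu(z').
\end{gathered}
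\end{equation}
They predict $\E\Gamma\approx G$, $\E\<f\>\approx R$ and
$\E\eps\approx\eps_0=\int(e^2+V)\,dP$.

These equations can always be solved. The right side of the equation for $G$ increases
with $G$, so iteration from $G=1$ decreases to a fixed point. Every positive fixed point
lies between $(1+\kappa m)^{-1}$ and $1$. If two of them obey $G'\le cG$ with $c>1$,
then $u'\ge u/c$, and the equation returns $G'\le c'G$ with $c'<c$. Hence $G$ is unique.
The linear equation for $V$ is a contraction in the norm $\sup|V(x)|/G(x,x)$, because
$uG(x,x)\le\kappa/(1+\kappa)$ and $\int G(x,x')^2u(x')\,d\nu\le G(x,x)$.

The expansion can be defined without continuation in $n$. Let $D_t$ be a Poisson process
of intensity $t\nu$, and let $\xi$ be an independent centered Gaussian vector with
covariance $\int q\,\phi\phi^Td\nu$. Consider the training energy
\begin{equation}\label{interp}
\frac12\sum_{z\in D_t}(f(x)-y)^2+\frac{1-t}2\int u\,(f-y)^2d\nu-\sqrt{1-t}\;\xi\cdot w .
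\end{equation}
For this system $e^{tm}\E Z^n$ is the prior average of $e^{-H_0-t(H-H_0)}$. If $O(t)$ is
the quenched average of an observable in (\ref{interp}), its expansion in $H-H_0$ is
therefore the Taylor series $\sum_k a_kt^k$ of $O(t)$. The exact answer is $O(1)$.
Conditioning on the examples gives
\begin{equation}\label{pois}
O(t)=e^{-tm}\sum_{j\ge0}\frac{t^j}{j!}\int O(t\,|\,z_1,\dots,z_j)\,d\nu^j ,
\end{equation}
so $a_k$ is obtained by placing at most $k$ examples in a Gaussian medium.

It is convenient to rescale the features. Put $\psi=G^{1/2}\phi$, $Y(z)=\psi\psi^T$,
$U=\int uY d\nu$, $\Sigma=\int Yd\nu$ and $B=G$. Let $g>0$ be any number with
$G(x,x)\le g$ almost surely; $g=\kappa$ is always allowed. Then $B$ is invertible and
\begin{equation}\label{struct}
B+U=1,\qquad 0\le Y\le\kappa B,\qquad Y\le g,\qquad 0\le U\le\Sigma\le(1+g)U .
\end{equation}
Let $\zeta=G^{1/2}\xi$ and
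\[
X=\sum_{z\in D_t}Y(z),\qquad A=1-tU+X,\qquad
b=\sum_{z\in D_t}e\psi-t\int ue\psi\,d\nu .
\]
Completing the square in (\ref{interp}) about $f=R$ gives
\begin{equation}\label{post}
\Gamma(x,x')=\psi(x)\cdot A^{-1}\psi(x'),\qquad \<f\>=R+\psi\cdot W,\qquad
W=A^{-1}\big(b+\sqrt{1-t}\,\zeta\big).
\end{equation}
Since $\|A^{-1}\|\le(1-|t|)^{-1}$ for complex $|t|<1$, the sums (\ref{pois}) considered
below are analytic near $t=0$.

To first order, weakening the medium shifts $W=\zeta$ by $t(U\zeta-\int ue\psi\,d\nu)$
and lowers its covariance by $t\int qYd\nu$. An example arrives at rate $d\nu$ and shifts
$W$ by $u\psi(e-\psi\cdot\zeta)$. By (\ref{var}) the changes in the first two moments of
$W$ cancel, and so do the changes $tU$ and $-t\int uYd\nu$ in $\E A^{-1}$. Thus $a_1=0$
for $\Gamma$, $\<f\>$ and $\eps$. For the free energy, $a_0+a_1$ is the variational value.

To see a first correction, expand $A^{-1}$ in alternating visits to two examples, each
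visit having weight $-uY$. The sequences $12$ and $121$ cancel against terms containing
$U$. The sequences $1212$, $12121,\dots$ sum, for the observable $\Gamma(x,x')$, to
\begin{equation}\label{a2}
a_2=\iint\frac{\rho\,u_1G(x,x_1)}{1-\rho}
\Big[u_2G(x_1,x_2)G(x_2,x')-\rho\,G(x_1,x')\Big]d\nu_1d\nu_2,\qquad
\rho=u_1u_2G(x_1,x_2)^2 .
\end{equation}

We can now state the main result. Choose $\gamma\ge1$ with $\gamma>g$, and consider the
ellipse
\[
\mathcal{E}=\{t\in\mathbb{C}:\ (1+\gamma)|t|+(1-\gamma)\re t<2\},
\]
whose vertices are $1$ and $-1/\gamma$. Let $\omega$ map the unit disk conformally onto
$\mathcal{E}$, with $\omega(0)=0$ and $\omega(1)=1$. Define $\tilde a_k$ by
$\sum a_k\omega(\tau)^k=\sum\tilde a_k\tau^k$. Each $\tilde a_k$ is a linear combination
of $a_0,\dots,a_k$, with weights depending only on $\gamma$. If $g<1$ we may take
$\gamma=1$, and then $\tilde a_k=a_k$. We treat the following observables, each with a
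scale $M$ given by the variational solution.
\begin{itemize}
\item[(a)] Products $\prod_{i=1}^p\Gamma(x_i,x_i')$, with
$M=\prod_i[G(x_i,x_i)G(x_i',x_i')]^{1/2}$.
\item[(b)] Projections $\int h\<f\>\,dP$, where $\int h^2dP=1$, with $M=\sqrt{\eps_0}$.
\item[(c)] The error $\eps(D)$, with $M=\eps_0$. For $m\ge1$, also its powers
$\eps(D)^p$, with $M=\eps_0^p+\int e^{2p}dP$ if this is finite.
\item[(d)] The free energy $-\ln Z$, with $M=m\eps_0+d$, where
$d=\tr\Sigma=\int G(x,x)\,d\nu$.
\end{itemize}

\noindent{\bf Theorem 1.} {\em For every $m$, every $K$ and $P$ satisfying (\ref{ass}),
each observable (a)--(d) and all $k\ge1$,}
\begin{equation}\label{main}
\Big|O(1)-\sum_{l=0}^k\tilde a_l\Big|\le CM\exp(-ck^{1/3}),
\end{equation}
{\em where $C,c>0$ depend only on $\kappa$, $g$, $\gamma$ and $p$.}
\medskip

With $g=\kappa$ and $\gamma=1+\kappa$, one summation rule and one error bound serve all
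problems with a given ratio of prior variance to noise. The uniformity is the point of
the theorem. Without the medium, the constant kernel $K=1$ has
$\E\Gamma=(1-e^{-tm})/tm$, and the Taylor series of this function needs on the order of
$m$ terms.

For the proof we move the dependence on $t$ from the probability measure into an
operator. Write $t=s^2$ with $0<s\le1$, and let $\partial_zW=W(D_t+z)-W(D_t)$ for any
$\cH$-valued function $W$ of the data. We use three standard facts \cite{LP}. First, the
map
\[
W\mapsto F,\qquad
F_j(z_1,\dots,z_j)=\frac{s^j}{\sqrt{j!}}\,\E\,\partial_{z_1}\!\cdots\partial_{z_j}W ,
\]
is unitary from the square integrable functions onto the Fock space
$\bigoplus_{j\ge0}L^2_{\rm sym}(\nu^j;\cH)$, which does not depend on $s$. We call $j$
the level and write $\cN$ for the level operator. Second, on vectors with finitely many
levels $\partial_z$ becomes $s^{-1}\hat a_z$, where
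$(\hat a_zF)_j=\sqrt{j+1}\,F_{j+1}(z,\cdot)$. Third, the Mecke formula states that
$\E\sum_{z\in D_t}h(z,D_t)=t\int\E\,h(z,D_t+z)\,d\nu$.

Define $(\Phi F)(z)=Y(z)^{1/2}F$ and $(\Lambda F)(z)=Y(z)^{1/2}\hat a_zF$. If $W$ has
finitely many levels, two applications of the Mecke formula show that $|D_t|\,\|W\|$ is
square integrable, and hence so is $XW$. For two such vectors,
\[
\E\,W'\cdot XW=t\int\E\,(W'+\partial_zW')\cdot Y(z)(W+\partial_zW)\,d\nu .
\]
Thus $X$ is represented by $(\Lambda+s\Phi)^*(\Lambda+s\Phi)$, and $A$ by
\begin{equation}\label{L}
L(s)=1+s^2(\Sigma-U)+\Lambda^*\Lambda+s(\Phi^*\Lambda+\Lambda^*\Phi).
\end{equation}
We complexify the Fock space and use (\ref{L}) for all $s=s_1+is_2$. The last two terms
lower and raise the level by one. We have $\Phi^*\Phi=\Sigma\le1+g$, and on level $j$
the operator $\Lambda^*\Lambda$ multiplies by $\sum_{i\le j}Y(z_i)$. Therefore
\begin{equation}\label{lev}
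\Lambda^*\Lambda\le\kappa JB\quad\text{and}\quad\Lambda^*\Lambda\le gJ
\qquad\text{on levels}\le J .
\end{equation}
Let $L_J$ be the compression of $L$ to these levels, and put
\[
c_1=\min\Big\{\frac1{4(1+\kappa)},\,1-\frac g\gamma\Big\},\qquad
\Omega_J=\Big\{s:\ s_1^2+\gamma s_2^2<1+\frac{c_1}{2J}\Big\}.
\]

Two definitions shorten the bookkeeping. A {\em source of size $M$} is a polynomial
$b(s)$ of degree at most $n_0$, with values in levels at most $n_0$, such that
$b(-s)=(-1)^{\cN}b(s)$ and the coefficient of $s^j$ is a real vector of norm at most
$Mg^{j/2}$. Constants may depend on $n_0$, which in Theorem 1 depends only on $p$. A
scalar or vector function on $(0,1]$ is {\em regular of size $M$} if it is the limit of
functions $O^J$, $J\ge n_0$, holomorphic on $\Omega_J$, with
\[
\|O^{n_0}\|\le CM\ \text{ on }\Omega_{n_0},\qquad
\|O^{J+1}-O^J\|\le CMe^{-c\sqrt J}\ \text{ on }\Omega_{J+1}.
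\]
Sources are regular. Bounded bilinear maps preserve regularity and multiply sizes. Sums
and integrals preserve it and add sizes.
\medskip

\noindent{\bf Lemma.} {\em Assume only (\ref{struct}), with $B$ invertible. If $b$ is a
source of size $M$, the Fock image of $(A+\lambda)^{-p}b$ is regular of size $M$,
uniformly in $\lambda\ge0$. Its approximants obey $F^J(-s)=(-1)^{\cN}F^J(s)$.}
\medskip

\noindent{\em Proof.} Let $F$ be a unit vector in levels $\le J$, and write $\bar B$ for
$(F,BF)$, and likewise $\bar U$ and $\bar\Sigma$. Conjugating $L_J$ by $e^{\theta\cN}$
multiplies the lowering and raising terms by $e^{-\theta}$ and $e^{\theta}$. Put
$s_\theta=s_1\cosh\theta+is_2\sinh\theta$, so that
$|s_\theta|^2=s_1^2+|s|^2\sinh^2\theta$. With $S=\|(\Lambda+s_\theta\Phi)F\|^2$,
completing the square gives
\begin{align}
\re\,(F,e^{\theta\cN}L_Je^{-\theta\cN}F)
&=\bar B+S+(1-s_1^2+s_2^2)\,\bar U-(s_2^2+|s|^2\sinh^2\theta)\,\bar\Sigma\nonumber\\
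&\ge\bar B+S+\big[1-s_1^2-gs_2^2-(1+g)|s|^2\sinh^2\theta\big]\,\bar U .\label{acc}
\end{align}
At $s=1$, where the medium is gone, the bracket is no longer positive, and $\bar B$ may
be as small as $(1+\kappa m)^{-1}$. The truncation supplies what is missing. By
(\ref{lev}),
\[
s_1^2\,\bar U\le\|s_\theta\Phi F\|^2\le2S+2\kappa J\bar B\le2(1+\kappa)J\,(\bar B+S).
\]
We use half of $\bar B+S$ in this way, which adds $c_1s_1^2/J$ to the bracket. On
$\Omega_J$ we have $|s|^2\le2$ and
\[
1-s_1^2-gs_2^2+\frac{c_1s_1^2}{J}\ \ge\
1-\Big(1-\frac{c_1}J\Big)(s_1^2+\gamma s_2^2)\ \ge\ \frac{c_1}{2J}.
\]
Choose $\theta=c/\sqrt J$ with $2(1+g)\sinh^2\theta\le c_1/4J$. Since $\bar B+\bar U=1$,
the left side of (\ref{acc}) is then at least $c_1/4J$. Consequently $L_J+\lambda$ is
invertible on $\Omega_J$, and
\[
\|e^{\theta\cN}(L_J+\lambda)^{-1}e^{-\theta\cN}\|\le(\lambda+c_1/4J)^{-1}.
\]
The same holds with $\theta=0$.

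Set $F^J=(L_J+\lambda)^{-p}b$, which is holomorphic on $\Omega_J$. As $b$ lies in levels
$\le n_0$, the part of $F^J$ above level $J-p$ has norm at most
$CM(\lambda+c_1/4J)^{-p}e^{-c\sqrt J}$. On the rest of $F^J$, the $p$th powers of
$L_J+\lambda$, $L_{J+1}+\lambda$ and $L+\lambda$ agree. These three operators have norm
at most $\lambda+CJ$ on the levels involved. Hence
\[
\|(L_{J+1}+\lambda)^pF^J-b\|+\|(L+\lambda)^pF^J-b\|\le CMJ^{2p}e^{-c\sqrt J}.
\]
Applying $(L_{J+1}+\lambda)^{-p}$ to the first vector bounds $F^{J+1}-F^J$ as required.
For $s\in(0,1]$ we have $A\ge B$, so $(A+\lambda)^{-p}$ is bounded, and the estimate of
the second vector identifies the limit. The parity follows from
$(-1)^{\cN}L(s)(-1)^{\cN}=L(-s)$.\qed
\medskip

\noindent{\em Proof of Theorem 1.} The Lemma extends to tensor powers. If $A^{(i)}$ acts
on the $i$th factor of $\cH^{\otimes j}$, Feynman's formula expresses
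$(A^{-1})^{\otimes j}$ as the average of $(\sum_i\pi_iA^{(i)})^{-j}$ over $\pi$ uniform
on the simplex. The same convex combinations of $B$, $U$, $Y$ and $\Sigma$ satisfy
(\ref{struct}). It follows that for sources $b',b''$ of sizes $M',M''$ and a bounded
deterministic operator $Q$, the function
\begin{equation}\label{atom}
\E\,\big[(A^{-1})^{\otimes i}b'\big]\cdot Q\,\big[(A^{-1})^{\otimes j}b''\big]
\end{equation}
is regular of size $\|Q\|M'M''$, with even approximants. Either inverse may also be
omitted. This settles the regularity of (a), where the sources are constant vectors.

The vector $b$ in (\ref{post}) has the components $s^2\int(1-u)e\psi\,d\nu$ in level $0$
and $s\,e\psi$ in level $1$. We have $1-u\le g$, $\|\psi\|^2\le g$ and
$\|\int h\psi\,d\nu\|^2\le(1+g)\int h^2d\nu$ for every $h$. So $b$ is a source of size
$C\sqrt{m\eps_0}$. We condition on $\zeta$ and treat it as a constant source, noting that
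$\E\|\zeta\|^{2j}\le C(gm\eps_0)^j$. Terms odd in $\zeta$ average to zero, so only
integer powers of $1-t$ occur. The formulas $\<f\>=R+\psi\cdot W$ and
\begin{equation}\label{eps}
m\eps(D_t)=\int e^2d\nu-2W\cdot\int e\psi\,d\nu+W\cdot\Sigma W
\end{equation}
now reduce (b) and the first case of (c) to (\ref{atom}).

The $p$th power of (\ref{eps}) is a sum of terms (\ref{atom}) whose sources are tensor
products of copies of $\zeta$ with $b^{\otimes j}$, $j\le p$. The image of
$b^{\otimes j}$ in level $l$ is a finite sum of tensor products. In each, every one of
$z_1,\dots,z_l$ carries a factor $s(e\psi)^{\otimes i}$ with $i\ge1$. The other slots
hold cumulants of $b$, namely $s^2\int(1-u)e\psi\,d\nu$ and
$s^2\int(e\psi)^{\otimes i}d\nu$ with $i\ge2$. By H\"older's inequality and $m\ge1$,
$b^{\otimes j}$ is a source of size $Cm^{j/2}(\int e^{2p}dP)^{j/2p}$. This covers the
rest of (c).

For (d), Gaussian integration gives $-\E\ln Z$ as a constant plus
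\[
\frac t2\int(1-u)e^2d\nu+\frac12\E\ln\det A-\frac12\E\,\big(b+\sqrt{1-t}\,\zeta\big)\cdot W .
\]
The last term is treated as before. With $\Delta=A-1$,
\[
\ln\det A=\tr\Delta-\int_0^\infty\frac{d\lambda}{(1+\lambda)^2}
\sum_v\Delta v\cdot(A+\lambda)^{-1}\Delta v ,
\]
where $v$ runs through an orthonormal basis. Here $\E\tr\Delta=t\tr(\Sigma-U)$, and
$\tr(\Sigma-U)\le gd$. The vector $\Delta v$ is a source with components
$s^2(\Sigma-U)v$ and $sYv$. The squares of the sizes sum to at most $2d$, since
$\tr(\Sigma-U)^2\le g^2d$ and $\int\tr Y^2d\nu\le gd$.

In all cases, then, $O(s^2)$ is a constant plus a regular function of size $CM$ with even
approximants. As a function of $t$, the $J$th increment is holomorphic on
$(1+c_1/2J)\mathcal{E}$ and bounded there by $CMe^{-c\sqrt J}$. The boundary of
$\mathcal{E}$ is analytic, so $\omega$ extends beyond the closed disk and maps the disk
of radius $1+c/J$ into this larger ellipse. Cauchy's estimate gives
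\[
|\tilde a_k|\le CM\sum_Je^{-c\sqrt J-ck/J}\le CMe^{-ck^{1/3}}\qquad(k\ge1).
\]
The double series in $J$ and $k$ converges absolutely, so $\sum\tilde a_k=O(1)$.
Summing the tail proves (\ref{main}).\qed
\medskip

The truncations are of interest in their own right. At $s=1$ and for a constant vector
$v$, $(v,L_J^{-1}v)$ is the maximum of $2\re(v,F)-(F,LF)$ over levels $\le J$. With
$v=\psi(x)$ we obtain increasing lower bounds on $\E\Gamma(x,x)$, whose error is at most
$CG(x,x)e^{-c\sqrt J}$. The case $J=0$ is the bound of Opper and Vivarelli \cite{OV}.

The classical learning curve of a GP is the Bayes error $\int\E\Gamma(x,x)\,dP$. For
this quantity the worst case rate of the series can be found exactly.
\medskip

\noindent{\bf Theorem 2.} {\em For the Bayes error, (\ref{main}) holds with $M=d/m$ and
with $k^{1/2}$ in place of $k^{1/3}$. For $\kappa=1$, $g=1/2$ and $\gamma=1$ it fails
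with any exponent larger than $1/2$.}
\medskip

\noindent{\em Proof.} We have $mO(t)=\int_0^\infty h_\beta(t)\,d\beta$, where
$h_\beta(t)=\E\tr\Sigma e^{-\beta A}$ is entire by (\ref{pois}). We need two estimates of
$h_\beta$.

The first is
\begin{equation}\label{h1}
|h_\beta(s^2)|\le d\,e^{-\beta(1-s_1^2-gs_2^2)}\qquad\text{for all complex }s .
\end{equation}
Indeed, (\ref{acc}) with $\theta=0$ bounds $\|e^{-\beta L_J}\|$ by the same exponential.
For $s\in(0,1]$, the spectral measure of $L_J$ at a constant vector has the same first
$2J$ moments as the averaged spectral measure of $A$. The latter has exponential moments,
so the measures converge. Vitali's theorem extends the convergence of
$(v,e^{-\beta L_J}v)$ to complex $s$, and (\ref{h1}) follows.

The second is a Lifshitz tail for real $t$:
\begin{equation}\label{h2}
e^{\beta(1-t)}h_\beta(t)=\E\tr\Sigma e^{-\beta(tB+X)}\le Cd\,e^{-c\sqrt\beta},
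\qquad \tfrac12\le t\le2 .
\end{equation}
Put $r=\sqrt\beta$; we may assume $r\ge8$. If $tB+X$ has $n_r$ eigenvalues below $1/r$,
the trace is at most $de^{-r}+(1+g)n_r$. Let $Q=rB+\Sigma\ge1$, and let a tilde denote
multiplication by $Q^{-1/2}$ on both sides. On the span of those $n_r$ eigenvectors, the
quadratic forms satisfy $B\le2/r$ and $X\le1/r$, hence $t\Sigma-X\ge1/4$ and $Q\le3+g$.
So $T=t\tilde\Sigma-\tilde X$ has at least $n_r$ eigenvalues $\ge1/(12+4g)$.

Independent self-adjoint matrices obey
$\E\tr e^{\sum X_i}\le\tr\exp\sum\ln\E e^{X_i}$ \cite{Tro}. Approximate the Poisson
process by binomial ones, and use $\E T=0$, $\tilde Y\le\kappa/r$ and
$\tilde\Sigma\le1$. For $\theta>0$ this yields
\[
\E\tr(e^{\theta T}-1-\theta T)
\le\tr\Big[e^{\,t\int(e^{-\theta\tilde Y}-1+\theta\tilde Y)d\nu}-1\Big]
\le\tr\big[e^{\theta^2\kappa\tilde\Sigma/r}-1\big]\le d\,e^{\theta^2\kappa/r}.
\]
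In infinite dimension one compresses to finite dimensional subspaces and applies Fatou's
lemma. Taking $\theta$ to be a small multiple of $r$ gives $\E n_r\le Cde^{-cr}$, and
(\ref{h2}) follows.

By (\ref{h1}), the left side of (\ref{h2}) has modulus at most $de^{(1+g)\beta s_2^2}$
for complex $s$. Apply the two-constants theorem on the upper and lower halves of the
disk $|s-1|<\delta\beta^{-1/4}$, where $\delta$ is a small constant and $\beta\ge1$. It
shows that the bound (\ref{h2}) persists, with a smaller $c$, for
$|s-1|\le\delta\beta^{-1/4}/2$. Now let $t=s^2\in\partial\mathcal{E}$ with $s_1\ge0$. If
$s$ lies in this smaller disk, $\re t\le1$ gives $|h_\beta|\le Cde^{-c\sqrt\beta}$.
Otherwise $|s_2|\ge c\beta^{-1/4}$, and (\ref{h1}) gives the same bound, because
$1-s_1^2-gs_2^2=(\gamma-g)s_2^2$.

The $k$th Taylor coefficient of $h_\beta\circ\omega$ is thus at most
$Cde^{-c\sqrt\beta}$. It is also at most $de^{C\beta-ck}$, by (\ref{h1}) on a fixed
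circle of radius larger than one. Use the second bound for $\beta$ below a small multiple
of $k$, and the first above it. Integration gives $|\tilde a_k|\le CMe^{-c\sqrt k}$.

For the converse take $K=1$ and $m\ge2$, so that $G=(1+\mu)^{-1}\le1/2$ with
$\mu=mu\ge m/2$. Then
\[
O(t)=\E\frac1{1+(1-t)\mu+|D_t|}
=\int_0^\infty e^{-(1+\mu)\beta}\,e^{t[\mu\beta-m(1-e^{-\beta})]}\,d\beta .
\]
For even $k$ the integrand of $a_k$ is nonnegative. Keeping only $\beta\ge m/\mu$, where
the bracket exceeds $\mu\beta-m$, gives $a_k/G\ge e^{-m-2}(1+1/\mu)^{-k}$. For
$m=\sqrt k$ this is at least $e^{-2-3\sqrt k}$. Since $a_k$ is the difference of two
successive truncation errors, no larger exponent is possible.\qed
\medskip

Malzahn and Opper expected their approximation to become exact as the posterior
concentrates. For regression we can confirm this to all orders.
\medskip

\noindent{\bf Theorem 3.} {\em In the setting of Theorem 1, if $g\le1/2$ then
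$|O(1)-\sum_{l\le k}a_l|\le CMg^{k+1}$ for every $k\ge1$, where $C$ depends only on
$\kappa$, $p$ and $k$.}
\medskip

\noindent{\em Proof.} Let $r=2k+2$. Taylor expansion at $\eta=1$ gives polynomials $T$
and $Q$ with $\eta^{-j}=T(\eta)+\eta^{-j}Q(\eta)(1-\eta)^r$. Substitute
$\eta=(A+\lambda)/(1+\lambda)$ wherever an inverse power acts on a source in the proof of
Theorem 1. On boundedly many levels, the coefficients of $1$, $s$ and $s^2$ in $L-1$ have
norms at most $Cg$, $C\sqrt g$ and $g$. Hence $T(\eta)$ maps a source to a source of
comparable size. The polynomial $Q(\eta)(1-\eta)^r$ makes all coefficients smaller by a
factor $Cg^{r/2}$, and to this remainder we apply the Lemma with $1/2$ in place of $g$
and $\gamma=1$. Each factor $1-t$ comes with two copies of $\zeta$, and so with a factor
$g$.

Thus $O$ is the sum of two parts. One is a polynomial of bounded degree, whose
coefficient of $t^l$ is at most $CMg^l$ for $l\ge1$. The other is regular of size
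$CMg^{k+1}$, and the absolute values of its Taylor coefficients sum to at most
$CMg^{k+1}$.\qed
\medskip

In particular, the variational values of the posterior variance and of the generalization
error have relative error $O(g^2)$ for every distribution. This order is attained, since
(\ref{a2}) gives $a_2/G\sim G^2$ for $K=1$ and large $m$. For a fixed continuous kernel
on a compact input space, $g$ can be taken to vanish as $m\to\infty$. Indeed,
$G\le(1+(1+\kappa)^{-1}\int\phi\phi^Td\nu)^{-1}$, and the corresponding variance
decreases to zero on the support of $P$, uniformly by Dini's theorem.

We turn to the second model of \cite{MO}, the hard margin SVM. With the labels absorbed
into the features, it minimizes $\|w\|^2$ subject to $f(x)\ge1$ on the training set.
Put $\chi=G(x,x)$ and $h=\max\{1-R-\sqrt V\eta,0\}$, where $\eta$ is a standard normal
variable. The variational equations behind the generalization of Gardner's formula in
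\cite{MO} are
\begin{equation}\label{svm}
u=\frac{\Pr(h>0)}\chi,\qquad r=uR+\frac{\E h}\chi,\qquad q=\frac{\E h^2}{\chi^2},
\end{equation}
with $G$ and $V$ given in terms of $u$ and $q$ as in (\ref{var}), and
$R(x)=\int G(x,x')r(x')\,d\nu$. The zero temperature free energy of $H_0+t(H-H_0)$ is
\[
F(t)=\E\min\Big\{\frac12\|w\|^2+(1-t)\int\Big(\frac12uf^2-rf\Big)d\nu
-\sqrt{1-t}\,\xi\cdot w\ :\ f\ge1\text{ on }D_t\Big\},
\]
and $2F(1)$ is the mean inverse squared margin.
\medskip

\noindent{\bf Theorem 4.} {\em There are two sequences of separable problems in
dimensions $N\to\infty$, with $K(x,x)\le1$ and $m$ proportional to $N$, and solutions of
(\ref{svm}) for them, with the following property. For every $k$, $F^{(k)}(0)/N$ has the
same limit along both sequences, but the limits of $F(1)/N$ differ.}
\medskip

\noindent{\em Proof.} Fix a small $\alpha>0$ and put $\rho=\alpha-\alpha^2/4$. In problem
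I, each basis vector $v_i$ of $\mathbb{R}^N$ has intensity $\alpha$. Problem II has in
addition the feature $v_*=(\rho N)^{-1}\sum_iv_i$, with intensity $N$. The vector
$w=\sum_iv_i$ satisfies all constraints.

A fraction tending to $\pi=1-e^{-\alpha}<\rho$ of the basis vectors is observed. In
problem I their coordinates equal one and the others vanish, so $2F(1)/N=\pi$. In problem
II the other coordinates must rise until the mean of all coordinates is $\rho$. Therefore
$2F(1)/N\to\pi+(\rho-\pi)^2/(1-\pi)$.

Next we solve (\ref{svm}) for problem II. Let $\vartheta=(u,r,q)$ be the common value at
the $v_i$, and $\vartheta_*$ the value at $v_*$. Consider the box
\[
|u-1-\alpha|\le\alpha^{3/2},\qquad|r-1-\alpha|\le\alpha^{3/2},\qquad
\tfrac12\le q\le2,\qquad\vartheta_*\in[0,e^{-\sqrt N}]^3 .
\]
Suppose first that $\vartheta_*=0$. At $v_i$ we have $\chi=(1+\alpha u)^{-1}$,
$R=\alpha r\chi=\alpha+O(\alpha^{5/2})$ and $V=\alpha q\chi^2$. Thus $h>0$ except with
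probability $e^{-c/\alpha}$. The right sides of (\ref{svm}) are
$1+\alpha+O(\alpha^2)$ for $u$ and $r$, and $1+O(\alpha)$ for $q$. At $v_*$ the mean is
$R/\rho\ge1+\alpha/8$, while the variance and the response are of order $1/N$. There the
right sides are exponentially small in $N$. Allowing $\vartheta_*\neq0$ perturbs the
means, variances and responses by $N^{O(1)}e^{-\sqrt N}$. For large $N$ the box is
therefore mapped continuously into itself, and Brouwer's theorem gives a solution. Along
a subsequence its $\vartheta$ converges, and the limit solves problem I in every
dimension.

It remains to compare the series. By (\ref{pois}), $F^{(k)}(0)$ is a combination, with
total weight $N^{O(1)}$, of derivatives at $t=0$ of problems having at most $k$
constraints. After duplicates are removed, these constraints are linearly independent for
$N>k$. Split the average over $\xi$ according to the set of active constraints. For each
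set, the multipliers and the remaining slacks form a nondegenerate Gaussian vector. The
set is the active one when this vector lies in the positive orthant, and the excess over
the unconstrained minimum is then a quadratic function of the vector. The coefficients of
this function, the mean, the covariance and its inverse are smooth in
$(t,\vartheta,\vartheta_*)$, with derivatives of size $N^{O(1)}$. We differentiate the
Gaussian density and use the Cauchy--Schwarz inequality. Any fixed derivative of an
orthant integral is then at most $N^{O(1)}$ times the square root of the probability of
the orthant.

We may therefore set $\vartheta_*=0$ at a cost $N^{O(1)}e^{-\sqrt N}$. The coordinates
then decouple, and the constraints $v_i$ can only increase them. Hence $v_*$ can be
active, or violated when it is omitted, only if the unconstrained minimizer violates it.
At $t=0$ this has exponentially small probability, so the constraint $v_*$ may be dropped
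as well. What remains is $N$ times the $k$th derivative for a single coordinate. That
derivative is continuous in $\vartheta$, which proves the claim.\qed
\medskip

Thus no fixed linear rule for summing the expansion about solutions of (\ref{svm}) can
recover the margin uniformly over data distributions. The constraint $v_*$ is slack at
$t=0$ and active at $t=1$, and no finite order detects it. Theorem 1 shows that the
quadratic energy admits no such hidden effect.

Several questions remain. Our constants deteriorate as $\kappa\to\infty$, so noiseless
interpolation is not covered. We do not know whether the conformal map is really needed
for $g\ge1$, or whether the exponent $1/2$ holds for all observables. Evaluating the
coefficients requires knowledge of $P$, as do the variational equations themselves. The
most important open case is that of analytic convex energies such as the logistic one.
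The linear representation (\ref{L}) is not available for them, but neither is the
mechanism of Theorem 4.

\end{document}
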